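# Challenging the Approximation Rate of Finite Trials Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite trials convex Reinforcement Learning (RL), a policy is scored by a concave function of its state frequencies over $n$ independent episodes. Optimizing the tractable infinite trials objective instead is known to lose $O(n^{-1/2})$. We determine how far any efficient planner can improve this rate. When the objective depends on a fixed number $k$ of features, error $\widetilde O(1/n)$ is attainable in polynomial time. Error $n^{-1-\alpha}$ is NP-hard for every $\alpha>0$, even in two-armed contextual bandits. For Euclidean feature matching we also find the cost of going further: error $\epsilon$ is attainable in time $\exp\big(\widetilde O(1+(n\epsilon)^{-k/(k+1)})\big)$, and the exponent is optimal under the Exponential Time Hypothesis. Finally, computing the loss of an infinite trials policy is NEXP-complete with two trials and one scalar reward. Thus the extended MDP that solves the single trial problem has no exponential-time counterpart for two trials, unless EXP = NEXP.

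## 1 Introduction

Convex RL [6, 7] replaces the expected return with a nonlinear function of the state distribution. It covers imitation, exploration and risk-averse control. Mutti, De Santi, De Bartolomeis and Restelli [1] pointed out that a deployed policy is judged on finitely many episodes, so the relevant objective depends on their number $n$. They proved that an optimal infinite trials policy loses $\widetilde O(LT\sqrt{S/n})$, for an $L$-Lipschitz objective, horizon $T$ and $S$ states. For $n=1$, they removed this loss by solving an exponentially large *extended* MDP, and they expected similar considerations to apply when $n>1$. Later work proved that exact single trial planning is NP-hard [2, 3, 4].

These results do not say how much of the $n^{-1/2}$ loss an efficient algorithm can recover. Single trial hardness is a poor guide, since with a fixed number of features that problem has a fully polynomial approximation scheme. We show that a different obstacle appears at $n=2$: the returns of independent episodes interact through the objective.

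Our findings contradict three natural assumptions. In Section 3, we improve the rate to $1/n$ for a fixed number of features, which challenges the view that **(1)** *tractability forces an error of order $n^{-1/2}$*. In Section 4, we prove that no better polynomial rate is tractable, and we give matching bounds on the time needed for higher accuracy. The hard instances have horizon one, so it is not true that **(2)** *finite trials are hard only because policies need memory*. In Section 5, we prove a NEXP-completeness result, which challenges the view that **(3)** *the extended MDP carries over to several trials*. Table 1 gives a summary. All proofs are in the Appendix.

**Table 1.** Planning for Euclidean feature matching with a fixed number $k$ of features. Factors polynomial in the input size are omitted.

| Trials | Time for error $\epsilon$ | Exponential time suffices for $\epsilon$ in binary |
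|---|---|---|
| $n=1$ | $\mathrm{poly}(1/\epsilon)$ | ✓ |
| $2\le n<\infty$ | $\exp\big(\widetilde O(1+(n\epsilon)^{-k/(k+1)})\big)$, with optimal exponent | ✗, unless EXP = NEXP |
| $n=\infty$ | $\mathrm{poly}(\log(1/\epsilon))$ | ✓ |

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $*$ for convolution. Implicit constants may depend on $k$ when it is fixed. The notation $\widetilde O$ hides logarithmic factors.

### 2.1 Convex Markov Decision Processes

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,T,\mu)$ has $S$ states and $A$ actions. An episode starts at $s_0\sim\mu$, and $d$ denotes the empirical distribution of $s_1,\dots,s_T$. The set $\Pi$ contains all randomized policies that depend on the history of the current episode. We run one policy for $n$ independent episodes and call $d_n$ the average of their empirical distributions.

> **Finite Trials Convex RL** [1]
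> $$\max_{\pi\in\Pi}\ \zeta_n(\pi),\qquad \zeta_n(\pi):=\mathbb E_\pi[\mathcal F(d_n)].$$

The infinite trials objective is $\zeta_\infty(\pi):=\mathcal F(\mathbb E_\pi[d])$. We denote maximizers of $\zeta_n$ and $\zeta_\infty$ by $\pi^\dagger$ and $\pi^\star$.

**Assumption 2.1 (Rank $k$).** $\mathcal F(d)=u(Rd)$, where $R\in[-1,1]^{k\times S}$ and $u:[-1,1]^k\to\mathbb R$ is concave and 1-Lipschitz.

Up to scaling, every concave Lipschitz objective has rank at most $S$. Rank one means a risk-averse utility of a scalar return. We call $u(x)=-\|x\|$ *feature matching*. This is the apprenticeship learning objective [8] when the columns of $R$ are state features centered at the expert's mean.

### 2.2 Planners and Complexity

The input is rational and has size $|\mathcal M|$. Both $T$ and $n$ are written in unary, and $u$ can be evaluated to any precision in polynomial time. A *planner with error $\epsilon$* is a deterministic algorithm that returns a policy $\pi$ with $\zeta_n(\pi^\dagger)-\zeta_n(\pi)\le\epsilon$, and a number within $\epsilon$ of $\zeta_n(\pi^\dagger)$. The action probabilities of $\pi$ must be computable in polynomial time.

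The Exponential Time Hypothesis (ETH) says that 3SAT needs time exponential in the number of variables. We use the following standard consequence of sparsification [11], quasi-linear PCPs [12] and the linear-size reductions of [13].

**Fact 2.2 (Max-Cut).** There is $\gamma_0>0$ such that estimating the maximum cut fraction of an $m$-edge multigraph within $\gamma_0$ is NP-hard. Under ETH, it cannot be done in time $\exp(O(m^{1-\delta}))$ for any $\delta>0$.

## 3 Improving the Approximation Rate in Polynomial Time

The rate $n^{-1/2}$ is attained by $\pi^\star$ already at rank one. Take $u(x)=-|x|$ and two arms, one returning $0$ and the other a fair sign. Both maximize $\zeta_\infty$, and the second loses $\Theta(n^{-1/2})$. If the rank is unrestricted, no efficient planner has a better exponent.

**Proposition 1 (Unbounded Rank).** For every $\alpha>0$, planning with error $n^{-1/2-\alpha}$ is NP-hard for feature matching when $k$ is part of the input.

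With bounded rank, a planner can optimize the covariance of the return along with its mean. This doubles the exponent.

> **Theorem 1 (Fast Rate).** For every fixed $k$, there is a polynomial-time planner with error $O((1+\log n)/n)$ for all objectives of rank $k$. For $k=1$, the error is at most $8/n$.

The resulting policy depends only on the time, the current state and a rounded running sum of the features.

**Challenged Assumption 1.** *A tractable surrogate for the finite trials objective must lose order $n^{-1/2}$.*

## 4 The Limit of the Approximation Rate

One might hope that optimizing higher moments gives the rates $n^{-3/2}$, $n^{-2}$ and so on. The next result rules this out.

### 4.1 A Lower Bound in Contextual Bandits

> **Theorem 2 (Lower Bound).** Fix $k\ge1$ and $\alpha,\delta>0$. Consider feature matching with $T=1$ and $A=2$.
>
> (i) Planning with error $n^{-1-\alpha}$ is NP-hard. Under ETH, it is impossible in time $\mathrm{poly}(|\mathcal M|,n)\exp\big(n^{\alpha k/(k+1)-\delta}\big)$.
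>
> (ii) For every fixed $n\ge2$, planning with error $\epsilon$ is NP-hard when $1/\epsilon$ is given in unary. Under ETH, it is impossible in time $\mathrm{poly}(|\mathcal M|)\exp\big(\epsilon^{-k/(k+1)+\delta}\big)$.

In the construction, most episodes return zero. The others land near a site of a lattice, and the action changes only a high-order moment of the return around that site. This change is almost invisible to the objective unless two episodes land at opposite sites. Their returns then nearly cancel, and the sum falls near the kink of the norm. We assign a pair of opposite sites to each edge of a graph, so that these collisions measure the size of a cut.

Since $T=1$, all policies are stationary and Markovian. The same construction applies to other common objectives.

**Corollary 1 (Risk Aversion and Imitation).** The bounds of Theorem 2 with $k=1$ also hold for:

- (a) every fixed utility $u$ of rank one that is not differentiable at some rational point of $(-1,1)$;
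- (b) maximizing $\mathrm{CVaR}_{1/2}[r\cdot d_n]$, where $\mathrm{CVaR}_{1/2}[X]=\max_\theta\{\theta-2\,\mathbb E(\theta-X)_+\}$;
- (c) $\mathcal F(d)=-\|d-d_E\|_1$, with a polynomial horizon in place of $T=1$.

**Challenged Assumption 2.** *Finite trials convex RL is hard only because good policies are non-Markovian.*

### 4.2 A Matching Planner

> **Theorem 3 (Upper Bound).** Fix $k$. For feature matching, and for every objective of rank one, there is a planner with error $\epsilon\in(0,1)$ that runs in time
> $$\mathrm{poly}(|\mathcal M|,n)\cdot\exp\Big(O\Big(\big(1+(n\epsilon)^{-k/(k+1)}\big)\log^{k+2}(2/\epsilon)\Big)\Big).$$

Under ETH, error $n^{-1-\alpha}$ in feature matching therefore costs $\exp(n^{\alpha k/(k+1)\pm o(1)})$. For fixed $n\ge2$, error $\epsilon$ costs $\exp(\epsilon^{-k/(k+1)\pm o(1)})$.

The objective is a polynomial of degree $n$ in the law of one return, yet the exponent in Theorem 3 decreases with $n$. To obtain this, we cover the return laws by convex cells on which the objective is nearly affine. Each cell is described by a few local moments and by samples of sums of $1,2,4,\dots$ returns. The samples locate the characteristic function precisely where its $n$-th power is sensitive, and only coarsely elsewhere.

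## 5 In-Depth Analysis of the Two Trials Setting

For $n=1$, dynamic programming on the extended MDP of [1] finds $\pi^\dagger$ in exponential time. To see whether this survives a second trial, we consider computing the very quantity that [1] bounds.

> **Approximation Error Problem.** The input is an MDP, a reward vector $r$, a stationary maximizer $\pi^\star$ of $\zeta_\infty$ for $\mathcal F(d)=-|r\cdot d|$, and rationals $\theta_0<\theta_1$ in binary. With $err:=\zeta_n(\pi^\dagger)-\zeta_n(\pi^\star)$, distinguish $err\ge\theta_1$ from $err\le\theta_0$.

> **Theorem 4 (Two Trials).** For every fixed $n\ge2$, the approximation error problem is NEXP-complete.

The two episodes act as provers who cannot communicate. Each is asked about one vertex of an exponentially large graph, and their scalar returns collide only when the questions concern a common edge.

By the time hierarchy theorem, the problem is unconditionally outside P. Moreover, $\zeta_n(\pi^\star)$ is computable in exponential time. Hence, unless EXP = NEXP, no exponential-time procedure builds a standard MDP whose optimal value is $\zeta_2(\pi^\dagger)$.

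**Challenged Assumption 3.** *The extended MDP formulation carries over from one trial to several.*

## 6 Numerical Illustration

The collision effect can be computed by hand in a small case. Take two equally likely contexts with base returns $+4$ and $-4$. Action $a\in\{\pm1\}$ adds $3a$ with probability $1/4$ and $-a$ with probability $3/4$. Divide the return by $7$, let $u(x)=-|x|$, and let $x_+,x_-$ be the mean actions in the two contexts.

All policies have the same return mean and variance. They also all have $\zeta_\infty=0$ and $\zeta_1=-4/7$. With two trials, the expected absolute value of the unnormalized sum is $8$ when the contexts agree. When they differ, it is $9/4$ for equal actions and $3/2$ for opposite actions. Therefore
$$\zeta_2=-\frac{79+3x_+x_-}{224}.$$
Two trials reward opposite actions in the two contexts, which is Max-Cut on a single edge. Neither the single trial nor the infinite trials objective detects this preference.

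## 7 Related Work

The finite trials formulation and its $n^{-1/2}$ bound are due to [1]. Exact single trial planning is shown to be NP-hard in [2, 3, 4], and [5] bounds the mismatch in infinite-horizon models. We are not aware of an earlier threshold for the tractable rate, or of an earlier NEXP lower bound for this problem. For the related max@$k$ objective, [22] gives a fully polynomial approximation scheme when the policy observes earlier rollouts. Such access would also make our bounded-rank problem easy to approximate, since the trials would form one long episode.

Theorem 1 combines the state augmentation used for mean-variance planning by Mannor and Tsitsiklis [15] with central limit theorems in transport distance [9, 10]. Proposition 1 adapts their idea that finding a zero-variance policy is hard. Moment search also appears in anonymous games. There, Cheng, Diakonikolas and Stewart [16] reach accuracy $n^{-1+\delta}$ in polynomial time, and show that accuracy $n^{-1-\delta}$ would give a fully polynomial scheme.

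Theorem 3 builds on three known ideas: expanding a utility in exponentials [17], enumerating small samples [18], and locating a phase from its powers of two [19]. Theorem 4 is close in spirit to the NEXP-hardness of decentralized control [20], although our trials are fully observed and interact only through the sum of their returns. Its proof uses the standard encoding of circuits in subset sums, and a bilinear form of Max-Cut as in [24]. Hardness results for the accumulated cost of a single run appear in [21].

## 8 Conclusion and Future Directions

Unless P = NP, the best exponent in the approximation rate of an efficient planner is $1/2$ for unrestricted rank and $1$ for every fixed rank. For feature matching we have also determined the cost of higher accuracy under ETH, and we have shown that two trials already lead to NEXP-completeness.

Some questions remain open. For $k\ge2$, Theorem 3 covers only the Euclidean norm, and other concave utilities may have a larger exponent. We also do not know whether the logarithm in Theorem 1 is needed. Finally, our results concern a known model, and it would be useful to combine them with regret guarantees.

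## A Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** We reduce from positive 1-in-3-SAT with $T$ variables and clauses $C_1,\dots,C_k$. At step $i$, the agent chooses a bit $z$ and enters the state $(i,z)$. Set $R_{j,(i,z)}=z\,\mathbb 1\{i\in C_j\}-1/T$. Then $V=TRd$ is an integer vector, and it vanishes exactly when the chosen assignment is a solution. If a solution exists, the optimal value is $0$.

Let $Y,Y_1,\dots,Y_n$ be i.i.d. real variables with mean $\bar y$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
$$2\,\mathbb E\Big|\sum_i Y_i\Big|\ge\sqrt{n/2}\;\mathbb E|Y-\bar y|.$$
Also $\mathbb E|\sum_i Y_i|\ge n|\bar y|$. Together these imply $\mathbb E|\sum_i Y_i|\ge\frac14\sqrt n\,\mathbb E|Y|$.

If there is no solution, then $\|V\|_1\ge1$ always. We apply the last inequality to each coordinate and use $\|\cdot\|\ge\|\cdot\|_1/\sqrt k$. This gives $\zeta_n(\pi)\le-1/(4T\sqrt{kn})$ for every $\pi$. For $n>(8T\sqrt k)^{1/\alpha}$, an error of $n^{-1/2-\alpha}$ is less than half of this gap. ∎

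**The polytope of return laws.** Both of our planners use the following construction. Fix an integer $N$. Round the entries of $R$ to the nearest multiples of $1/N$, and round the resulting return in the same way. We obtain a variable $\hat X$ on the grid $\Gamma=(N^{-1}\mathbb Z\cap[-1,1])^k$ with $\|\hat X-Rd\|\le\sqrt k/N$.

Augment the state with the time and the running sum of rounded features. The augmented MDP has at most $(T+1)S(2NT+1)^k$ states, and its final state determines $\hat X$. The state-action probabilities of any policy satisfy the usual flow equations. Conversely, every solution of these equations is realized by an explicit Markovian policy of the augmented MDP [23, Section 5.5].

Hence the achievable laws of $\hat X$ form a polytope $\mathcal P\subseteq\Delta(\Gamma)$, over which we can solve linear programs in time $\mathrm{poly}(|\mathcal M|,N)$. Define
$$\Phi(\nu)=\mathbb E\,u\Big(\frac1n\sum_{i=1}^n\hat X_i\Big),\qquad \hat X_i\overset{\text{i.i.d.}}{\sim}\nu .$$
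We can evaluate $\Phi$ by convolution in time $\mathrm{poly}(|\mathcal M|,N,n)$. If $\pi$ induces the law $\nu$, then
$$|\zeta_n(\pi)-\Phi(\nu)|\le\sqrt k/N.\tag{1}$$
For $n=1$, the function $\Phi$ is linear, which gives the running time in the first row of Table 1.

**Proof of Theorem 1.** We use two known bounds on the Wasserstein distance $W_1$ between an average of $n$ i.i.d. vectors and the Gaussian with the same mean and covariance.

- If $\|X-\mathbb EX\|\le b$ almost surely, the distance is at most $5\sqrt k\,b(1+\log n)/n$ [9, Theorem 1.1].
- If $k=1$, it is at most $\mathbb E|X-\mathbb EX|^3/(n\operatorname{Var}X)$ [10], and it is zero when $X$ is constant.

For laws on $\Gamma$, these bounds are at most $10k(1+\log n)/n$ and $2/n$, respectively.

Take $N=2n$. Split the range of every moment $\mathbb E[\hat X^{(i)}]$ and $\mathbb E[\hat X^{(i)}\hat X^{(j)}]$ into intervals of length $1/n$. This covers $\mathcal P$ by $n^{O(k^2)}$ cells defined by linear constraints. Find one law in each nonempty cell, and return the best one according to $\Phi$.

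Consider two laws $\nu,\nu'$ in one cell. Their means differ by at most $\sqrt k/n$, and their covariances $\Sigma,\Sigma'$ differ by at most $3/n$ entrywise. The Powers–Størmer inequality gives
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\rm tr}\le 3k^2/n.$$
Couple the two Gaussians, whose covariances are $\Sigma/n$ and $\Sigma'/n$, through one standard normal vector. Their distance is then at most $(\sqrt k+\sqrt3\,k)/n$.

By the triangle inequality, $|\Phi(\nu)-\Phi(\nu')|=O((1+\log n)/n)$. For $k=1$, the bound is $(5+\sqrt3)/n<7/n$. By (1), rounding adds at most $\sqrt k/n$ to the error. ∎

### A.2 The Collision Lemma

Fix $k$, and let $t$ be the smallest odd integer with $t\ge k+2$. Given $n\ge2$ and $\beta\in(0,1/2]$, put $p=\beta/n$ and $H=\lceil\beta^{-2}\rceil$. We consider trials that output a vector $Z\in\mathbb Z^k$ as follows.

- With probability $1-p$, the trial is *idle* and $Z=0$.
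- Otherwise it is *active*. It produces a site $b$, from a finite subset of $\mathbb Z^k\setminus\{0\}$, and a sign $\xi$. It then draws $t$ uniform signs conditioned on having product $\xi$, and calls their sum $o$. It outputs $Z=Hb+o\,e_1$.

Conditionally on being active, let $q_b$ be the probability of site $b$, and let $y_b=\mathbb E[\xi\,\mathbb 1\{\text{site}=b\}]$. Note that $|y_b|\le q_b$. Put $\bar q=\max_bq_b$. We keep $q$ fixed and write $\mathbb E_y$ for expectation under a given $y$. Let $J\sim\mathrm{Bin}(n,p)$ be the number of active trials. Then $P_2:=\Pr(J=2)$ lies in $[\beta^2/8,\beta^2/2]$.

**Lemma A.1 (Collisions).** The mean $\mathbb E_y[Z]$ does not depend on $y$. Moreover,
$$\mathbb E_0\Big\|\sum_{i=1}^nZ_i\Big\|-\mathbb E_y\Big\|\sum_{i=1}^nZ_i\Big\|=-\kappa P_2\sum_by_by_{-b}+O(\beta^3\bar q),$$
where $\kappa>0$ and the implicit constant depend only on $k$.

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_t$ be independent fair signs. Let $\chi_0$ be the law of $(\sum_i\varepsilon_i)e_1$, and let $\chi$ be the signed measure obtained by weighting each outcome by $\prod_i\varepsilon_i$. Conditioning on the product $\xi$ gives the law $\chi_0+\xi\chi$. The measure $\chi_0$ is even. Since $t\ge3$ is odd, $\chi$ is odd and annihilates affine functions. An active trial has law
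$$\lambda_y=\lambda_0+\sigma,\qquad\lambda_0=\sum_bq_b\,\delta_{Hb}*\chi_0,\qquad\sigma=\sum_by_b\,\delta_{Hb}*\chi .$$
This proves the claim about the mean.

Let $G(w)=\int\|w+z\|\,d\chi(z)$. We always have $|G(w)|\le t$. The function $G$ is a central difference of order $t$. For $\|w\|\ge2t$, it therefore equals an average of $\partial_1^t\|\cdot\|$ over points within distance $t$ of $w$. That derivative is homogeneous of degree $1-t\le-k-1$, so
$$|G(w)|=O\big((1+\|w\|)^{-k-1}\big).\tag{2}$$
The same bound holds with $\chi*\chi_0$ or $\chi*\chi$ in place of $\chi$, because $\chi_0$ and $\chi$ have bounded support and total variation one. We will sum (2) using
$$\sup_w\sum_{b\in\mathbb Z^k}(1+\|w+Hb\|)^{-k-1}=O(1),\qquad\sum_{b\ne0}(1+\|Hb\|)^{-k-1}=O(1/H).\tag{3}$$

The left-hand side in the lemma equals $-\sum_j\Pr(J=j)D_j$, where $D_j=\int\|z\|\,d(\lambda_y^{*j}-\lambda_0^{*j})$ and $D_0=0$.

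*One active trial.* All sites are nonzero, so (2) and (3) give $D_1=\sum_by_bG(Hb)=O(\bar q/H)$. Since $\Pr(J=1)\le\beta$, this term contributes $O(\beta^3\bar q)$.

*At least three active trials.* By (2) and (3), $\int\|w+z\|\,d\sigma(z)=O(\bar q)$ uniformly in $w$. Replacing the factors $\lambda_0$ by $\lambda_y$ one at a time gives $|D_j|=O(j\bar q)$. These terms also contribute $O(\beta^3\bar q)$, because
$$\mathbb E[J\,\mathbb 1\{J\ge3\}]\le\tfrac12\mathbb E[J(J-1)(J-2)]\le\beta^3/2 .$$

*Two active trials.* Since $\lambda_y^{*2}-\lambda_0^{*2}=\sigma*(2\lambda_0+\sigma)$, we have
$$D_2=\sum_{b,b'}y_b\int\|H(b+b')+z\|\;d\big(2q_{b'}\,\chi*\chi_0+y_{b'}\,\chi*\chi\big)(z).$$
The terms with $b+b'\ne0$ sum to $O(\bar q/H)$, by (2), (3) and $\sum_b|y_b|\le1$. When $b'=-b$, the integral against $\chi*\chi_0$ vanishes, because this measure is odd and the norm is even. Hence
$$D_2=\kappa\sum_by_by_{-b}+O(\bar q/H),\qquad\kappa=\mathbb E\big[\varepsilon_1\cdots\varepsilon_{2t}\,|\varepsilon_1+\dots+\varepsilon_{2t}|\big].$$

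It remains to show that $\kappa>0$. Let $w=\varepsilon_3+\dots+\varepsilon_{2t}$, which is even. Averaging over $\varepsilon_1,\varepsilon_2$ gives the factor $\frac14(|w+2|-2|w|+|w-2|)=\mathbb 1\{w=0\}$. When $w=0$, exactly $t-1$ of the remaining signs are negative, so their product is $+1$. Thus $\kappa=\Pr(w=0)>0$. ∎

### A.3 Proofs of Section 4.1

**Proof of Theorem 2.** Take a multigraph with $m$ edges $e=(v_e^+,v_e^-)$. Assign them distinct sites $b_e\in\{1,\dots,\lceil m^{1/k}\rceil\}^k$. An active trial draws a uniform edge $e$ and independent fair signs $\eta,s$. The agent sees only the vertex $v_e^\eta$ and chooses $a\in\{\pm1\}$. The site is $sb_e$, and the sign is $\xi=s\eta a$.

This is an MDP with $T=1$ and $O(m)$ states. The initial state is the displayed vertex, or an idle state. The next state is $Z$, drawn from its conditional law given the initial state and the action. Its feature vector is $Z/K$, where $K=H\lceil m^{1/k}\rceil+t$.

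A policy $\pi_x$ is specified by its mean actions $x_v\in[-1,1]$. It gives
$$q_{sb_e}=\frac1{2m},\qquad y_{sb_e}=\frac{s\,(x_{v_e^+}-x_{v_e^-})}{4m}.$$
Hence $-\sum_by_by_{-b}=c(x)/(2m)$, where
$$c(x)=\frac1m\sum_e\Big(\frac{x_{v_e^+}-x_{v_e^-}}2\Big)^2 .$$
The function $c$ is convex, and it equals the cut fraction at each vertex of the cube. Its maximum is therefore the maximum cut fraction $c^*$. By Lemma A.1, uniformly in $x$,
$$\zeta_n(\pi_x)-\zeta_n(\pi_0)=B\big(c(x)+O(\beta)\big),\qquad B=\frac{\kappa P_2}{2mnK}.\tag{4}$$

If $\pi_x$ has error at most $\beta B$, then (4) gives $c^*-O(\beta)\le c(x)\le c^*$. Fix $\beta$ to be a small enough rational constant. Then $c(x)$ estimates $c^*$ within $\gamma_0$, and the required error is
$$\beta B=\Theta\big(n^{-1}m^{-(k+1)/k}\big).$$

For (i), choose $n=\Theta(m^{(k+1)/(k\alpha)})$ large enough that $n^{-1-\alpha}\le\beta B$. For (ii), choose $1/\epsilon=\lceil1/(\beta B)\rceil$. Both reductions run in polynomial time. In both cases, the excluded running time is $\exp(O(m^{1-\delta'}))$ for some $\delta'>0$. Fact 2.2 completes the proof. ∎

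**Proof of Corollary 1.** We modify the instance above with $k=1$.

(a) Let the slope of $u$ drop by $2g>0$ at $x_0$. Then $u(x_0+x)=-g|x|+w(x)$, where $w$ is concave and differentiable at $0$. Choose a rational $h>0$ such that $[x_0-h,x_0+h]\subseteq[-1,1]$ and the slope of $w$ varies by at most $g\beta^2$ on $[-h,h]$. Use the rewards $x_0+hZ/K$.

In units of $gh/(nK)$, the utility of the sum $z=\sum_iZ_i$ is $-|z|+V(z)$. Here $V$ is concave, and its slope varies by at most $\beta^2$. Extend $V$ affinely outside $[-nK,nK]$. Since $\chi$ annihilates affine functions, the integral of $V$ against a translate of $\chi$ is at most $t$ times the variation of the slope on the interval spanned by that translate. These intervals have bounded overlap as $b$ varies. Thus $\int V(z+z')\,d\sigma(z)=O(\beta^2\bar q)$ for every $z'$.

Replacing the active trials one at a time, and using $\mathbb EJ=\beta$, shows that $V$ adds $O(\beta^3\bar q)$ to the expression in Lemma A.1. So (4) holds with $ghB$ in place of $B$.

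(b) We have $q_{-b}=q_b$ and $y_{-b}=-y_b$, and $\chi$ is odd. Hence $Z$ is symmetric under every policy, and so is $X=r\cdot d_n$. The maximum defining CVaR is attained at the median $\theta=0$, where it equals $-\mathbb E|X|$.

(c) Set $T=2K$. After drawing $Z$, spend $K-Z$ steps in a countdown chain and then enter an absorbing goal state. Let $d_E$ put mass $1/2$ on the goal and $1/2$ on an unreachable state. With $X=d_n(\text{goal})-1/2=\sum_iZ_i/(2nK)$, we have $\|d_n-d_E\|_1=1-X+|X|$. Since $\mathbb EX=0$, equation (4) holds with $B/2$ in place of $B$. ∎

### A.4 Proof of Theorem 3

Let $\mathbb D$ be the closed complex unit disk. For $b\in\mathbb D$, put $\rho(b)=\max\{1/n,\,1-|b|\}$.

**Lemma A.2 (Powers).** Let $a,b\in\mathbb D$.

- (a) If $|a^m-b^m|\le\delta\le1/4$ for all $m\in\{1,2,4,\dots\}$ with $m\le n$, then $|a-b|\le24\delta\rho(b)$.
- (b) If $|a-b|\le\gamma\rho(b)$ with $\gamma\le1/2$, then $|a^n-b^n-nb^{n-1}(a-b)|\le5\gamma^2$.

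*Proof.* Write $\rho=\rho(b)$.

(a) Let $e_m=|a^m-b^m|$. Let $M$ be the largest power of two not exceeding $\max\{1,1/(2\rho)\}$, so that $1/(4\rho)<M\le n$. The claim is immediate if $M=1$. Otherwise $M\rho\le1/2$. Then $|b|^{M-1}\ge1/2$, and $|b|^m\ge3/4$ for every power of two $m<M$. For such $m$,
$$e_{2m}=e_m|a^m+b^m|\ge e_m(2|b|^m-e_m).$$
This first gives $e_{2m}\ge\frac54e_m$, so the sum of these $e_m$ is at most $4e_M\le1$. It also gives $e_{2m}\ge2|b|^m(1-\frac23e_m)e_m$. Multiplying these inequalities yields
$$\delta\ge e_M\ge M|b|^{M-1}\Big(1-\frac23\sum_m e_m\Big)e_1\ge\frac{Me_1}6 .$$
Therefore $e_1\le6\delta/M\le24\delta\rho$.

(b) The case $n=1$ is trivial. For $n\ge2$, the remainder is at most $\frac12n^2\gamma^2\rho^2\max(|a|,|b|)^{n-2}$. If $\rho=1/n$, this is at most $\gamma^2/2$. Otherwise $\max(|a|,|b|)\le1-\rho/2$, and the remainder is at most $2\gamma^2(n\rho)^2e^{-n\rho/2}\le5\gamma^2$. ∎

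**Proof of Theorem 3.** It suffices to achieve error $O(\epsilon)$. By Theorem 1, we may assume $n\le\epsilon^{-2}$. Put
$$N=\lceil1/\epsilon\rceil,\qquad\Lambda=\log(2/\epsilon),\qquad W=\big\lceil(n\epsilon)^{-1/(k+1)}\big\rceil .$$
For $j\in\mathbb Z^k$, write $|j|=\|j\|_1$.

*Step 1: Fourier expansion.* We may assume $u(0)=0$. On $[-1,1]^k$, we claim that
$$u(x)=\sum_{j\in\mathbb Z^k}c_je^{i\pi j\cdot x/2},\qquad|c_j|=O\big((1+|j|)^{-k-1}\big).\tag{5}$$
For $k=1$, reflect $u$ at $\pm1$. This gives a Lipschitz function of period $4$ whose derivative has variation $O(1)$ per period, and two integrations by parts give (5).

For the norm, multiply by a fixed smooth cutoff that equals $1$ on $[-1,1]^k$ and is supported in $(-2,2)^k$. Decompose the product smoothly into dyadic annuli. By scaling and integration by parts, the piece at radius $2^{-l}$ has coefficients $O\big(2^{-l(k+1)}(1+2^{-l}|j|)^{-k-2}\big)$. Summing over $l$ gives (5).

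Let $\phi_j(\nu)=\mathbb E_\nu[e^{i\pi j\cdot\hat X/(2n)}]\in\mathbb D$, which is linear in $\nu$. By (5), $\sum_{|j|>l}|c_j|=O(1/l)$. Independence therefore gives
$$\Phi(\nu)=\operatorname{Re}\sum_{|j|\le N}c_j\phi_j(\nu)^n+O(\epsilon).\tag{6}$$
Set $\gamma_j=\sqrt\epsilon/8$ if $|j|\le nW$, and $\gamma_j=W^{-k/2}/8$ otherwise. Then
$$\sum_j|c_j|\gamma_j^2=O\Big(\epsilon+\frac{1}{nW^{k+1}}\Big)=O(\epsilon).\tag{7}$$

*Step 2: short descriptions.* We show that every $\nu\in\Delta(\Gamma)$ has a description of $O(W^k\Lambda^{k+2})$ bits with the following property. From it, we can compute in time $\mathrm{poly}(1/\epsilon)$ rational points $b_j\in\mathbb D$ such that
$$|\phi_j(\nu)-b_j|\le\gamma_j\rho(b_j)\qquad\text{for all }|j|\le N.\tag{8}$$

First consider $|j|\le nW$. Partition $[-1,1]^k$ into $(2W)^k$ cubes $C$ of side $1/W$, with centers $x_C$. Record the local moments
$$\mathbb E_\nu\big[(2W(\hat X-x_C))^l\,\mathbb 1\{\hat X\in C\}\big]\in[-1,1]$$
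for all multi-indices with $|l|\le l_0$, each to precision $\tau$. On $C$, the phase differs from its value at $x_C$ by $\theta\cdot2W(x-x_C)$, where $\theta=\pi j/(4nW)$ satisfies $\|\theta\|_1<1$. Taylor expansion therefore recovers $\phi_j(\nu)$ within $1/(l_0+1)!+e(2W)^k\tau$.

With $l_0=O(\Lambda)$ and $\log(1/\tau)=O(\Lambda)$, this error is at most $\gamma_j/(2n)$. Projecting onto $\mathbb D$ and rounding gives (8). This part of the description uses $O(W^k\Lambda^{k+1})$ bits.

Now consider $nW<|j|\le N$, and put $\delta=\gamma_j/24=W^{-k/2}/192$. For each power of two $m\le n$, let $Y_m$ be a sum of $m$ independent draws from $\nu$. Then $\mathbb E[e^{i\pi j\cdot Y_m/(2n)}]=\phi_j(\nu)^m$. By Hoeffding's inequality and a union bound over $j$, there is a list of $O(\Lambda/\delta^2)$ values of $Y_m$ whose empirical averages $a_{j,m}$ satisfy
$$|a_{j,m}-\phi_j(\nu)^m|\le\delta/4\qquad\text{for all }|j|\le N .$$
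Record one such list for each $m$. Each value takes $O(\Lambda)$ bits, so the total is $O(W^k\Lambda^3)$ bits.

To decode, search a rational $\delta/(4n)$-net of $\mathbb D$ for a point $b_j$ with $|b_j^m-a_{j,m}|\le3\delta/4$ for all these $m$. The net point nearest to $\phi_j(\nu)$ satisfies this with $\delta/2$, so the search succeeds at finite precision. Any point found satisfies $|b_j^m-\phi_j(\nu)^m|\le\delta$. Lemma A.2(a) now gives (8).

*Step 3: one linear program per description.* Enumerate all bit strings of the stated length, and skip those for which decoding fails. For each resulting sequence $b=(b_j)$, maximize the affine function
$$\Psi_b(\nu)=\operatorname{Re}\sum_{|j|\le N}c_j\big(b_j^n+nb_j^{n-1}(\phi_j(\nu)-b_j)\big)$$
over $\nu\in\mathcal P$. The constraints are that the real and imaginary parts of each $\phi_j(\nu)-b_j$ have absolute value at most $2\gamma_j\rho(b_j)$. Among all solutions found, return the one with the largest $\Phi$.

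Every feasible $\nu$ has $|\phi_j(\nu)-b_j|\le4\gamma_j\rho(b_j)$, and $4\gamma_j\le1/2$. Lemma A.2(b), with (6) and (7), gives $|\Phi-\Psi_b|=O(\epsilon)$ on the whole feasible set. By (8), a maximizer of $\Phi$ over $\mathcal P$ is feasible for its own description. The solution of that program is therefore $O(\epsilon)$-optimal for $\Phi$. By (1), the returned policy and value have error $O(\epsilon)$.

The factors $2$ and $4$ above leave room to round all coefficients to precision $\mathrm{poly}(\epsilon)$. The $c_j$ can be computed to this precision by Riemann sums. We solve $\exp(O(W^k\Lambda^{k+2}))$ programs, each in time $\mathrm{poly}(|\mathcal M|,n,1/\epsilon)$, which gives the stated running time. ∎

### A.5 Proof of Theorem 4

*Membership.* A policy is a table with exponentially many entries. Rounding its probabilities to polynomially many bits changes $\zeta_n$ by less than $(\theta_1-\theta_0)/2$. Guess such a table $\pi$, and compute $\zeta_n(\pi)-\zeta_n(\pi^\star)$ by summing over all $n$-tuples of trajectories. Accept if it exceeds $\theta_0$.

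For hardness we proceed in four steps.

*Step 1: a succinct graph.* Succinct 3SAT is NEXP-complete [14, Chapter 20]. In this problem, a circuit outputs each clause of an exponentially long formula from its index. Create one vertex per literal, a reference vertex meaning "false", and two auxiliary vertices per clause. Join each literal to its negation. For each clause, place a clique on its three literals, its two auxiliary vertices and the reference vertex. Repeated literals give loops or parallel edges.

A clique contributes at most $9$ to a cut, with equality exactly for a three-three split. Such a split is achievable if and only if at least one of its literals lies opposite the reference vertex. So the maximum cut size $\mathrm{MC}$ equals
$$\theta:=9\cdot\#\text{clauses}+\#\text{variables}$$
if the formula is satisfiable, and it is at most $\theta-1$ otherwise. The endpoints $v_e^\pm$ of an edge are computable in polynomial time from its name $e$.

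*Step 2: one linear equation.* Build a NAND circuit with inputs $(v,v',\tau,e,\eta,\eta')$, where $\tau,\eta,\eta'$ encode signs. It accepts exactly when $e$ names an edge, $v=v_e^\eta$, $v'=v_e^{\eta'}$ and $\tau=\eta\eta'$.

For each gate with input bits $z_1,z_2$, introduce an output bit $z_3$ and a slack bit $z_4$. The equation $z_1+z_2+2z_3-z_4-2=0$ has a unique solution in $(z_3,z_4)$, and there $z_3=\mathrm{NAND}(z_1,z_2)$. Add one equation requiring the circuit to output $1$.

Let $z\in\{0,1\}^\ell$ collect all the bits. Let $f_0(z),\dots,f_{g-1}(z)\in[-3,3]$ be the integer left-hand sides of the equations. Define
$$D(z)=\sum_i4^if_i(z),\qquad M=4^g .$$
Then $D$ is affine and $|D(z)|<M$. It vanishes only if all $f_i$ vanish, because the first nonzero one is not divisible by $4$. Its zeros are thus in bijection with the triples $(e,\eta,\eta')$.

*Step 3: the MDP.* We use the trials of Section A.2 with $k=1$. An active trial starts with a fair side $s\in\{+,-\}$. It then reveals the bits of a uniform $z$, one per step. Let $\langle z\rangle$ be the integer with binary expansion $z$.

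- On side $+$, the bits of $v$ come first. The agent then chooses $a\in\{\pm1\}$, and the other bits follow. The site is $(2\langle z\rangle+1)M$, and the sign is $\xi=\tau a$.
- On side $-$, the bits of $v'$ come first. The agent then chooses $a$, and the other bits follow. The site is $-(2\langle z\rangle+1)M-D(z)$, and the sign is $\xi=-a$.

A last step draws $o$. Actions at all other steps have no effect, and an idle trial stays in a state of reward zero.

The state stores only the step, the side, the latest bit and, once they are determined, $a$, $\tau$ and $o$. So there are polynomially many states. On each side, $Z=Hb+o$ is affine in the bits of $z$ and in $o$, so it is a sum of integer state rewards. Dividing these rewards by their largest magnitude $K$ gives $r\cdot d=Z/(KT)$. By Lemma A.1, all policies have the same mean return. The uniformly random policy therefore maximizes $\zeta_\infty$, and we take it as $\pi^\star$. It has $y=0$.

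*Step 4: the approximation error.* Given a policy, let $x_v$ be its mean action on side $+$ after seeing $v$. Define $x'_{v'}$ in the same way on side $-$. Every pair of vectors $x,x'$ with entries in $[-1,1]$ is achievable. The later bits are independent of the action. Hence the two sites of $z$ have $y$-values $2^{-\ell-1}\tau x_v$ and $-2^{-\ell-1}x'_{v'}$.

Since $|D|<M$, distinct pairs $(s,z)$ have distinct nonzero sites, so $\bar q=2^{-\ell-1}$. Two sites are opposite exactly when they come from the two sides of one $z$ with $D(z)=0$. Therefore
$$-\sum_by_by_{-b}=\frac{4^{-\ell}}2\sum_{z:D(z)=0}\tau x_vx'_{v'}=\frac{4^{-\ell}}2\sum_e\big(x_{v_e^+}-x_{v_e^-}\big)\big(x'_{v_e^+}-x'_{v_e^-}\big).$$
By Cauchy–Schwarz and convexity, the last sum is at most $4\,\mathrm{MC}$. Equality holds when $x=x'$ is a maximum cut. Lemma A.1 gives
$$err=B\big(\mathrm{MC}+O(\beta2^\ell)\big),\qquad B=\frac{2\kappa P_2}{4^{\ell}\,nKT}.$$

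Take $\beta=c\,2^{-\ell}$, with a rational constant $c$ small enough that the error term is at most $1/4$ in absolute value. All numbers in the construction have polynomially many bits. A satisfiable formula gives $err\ge\theta_1:=B(\theta-1/4)$, and an unsatisfiable one gives $err\le\theta_0:=B(\theta-3/4)$. ∎
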